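# Looking Further Ahead Can Hurt: The Regret of the k-Last-Step Minimax Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-last-step minimax algorithm predicts as if the sequence were going to end $k$ symbols later. It interpolates between sequential normalized maximum likelihood ($k=1$) and the minimax strategy for horizon $n$ ($k=n$). We ask whether an intermediate lookahead can be much worse than both extremes, and show that it can. For Markov chains on $m$ states, both extremes have regret $\frac{m(m-1)}{2}\ln n+O(1)$. We determine the maximum regret for all $1\le k\le n$, up to a constant factor for $m\ge3$ and up to an additive $O(\ln n)$ for $m=2$. The worst lookahead gives regret asymptotic to $(\ln n)^2/(4e^2)$ for two states. For $m\ge3$ it gives regret of order $n^{\nu/(\nu+1)}$, where $\nu=(m-1)(m-2)/2$, which is $\sqrt n$ for three states. These rates are attained on the constant sequence. No fixed $k\ge2$ achieves the optimal coefficient of $\ln n$. In the multinomial model, by contrast, lookahead helps: we identify an exact worst-case sequence and show that the limiting excess over the minimax regret is $a_m/\sqrt k+O(1/k)$ with an explicit constant $a_m$.

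**Keywords:** on-line learning, logarithmic loss, last-step minimax algorithm, normalized maximum likelihood, Markov chains, lookahead

## 1. Introduction

Minimax prediction under logarithmic loss is solved by the normalized maximum likelihood (NML) distribution (Shtarkov, 1987). Its predictions take into account every continuation of the data up to the horizon $n$. When the horizon is unknown or distant, a natural substitute is to take into account only the next $k$ symbols.

The case $k=1$ is known as the last-step minimax algorithm, or sequential NML (Shtarkov, 1987; Takimoto and Warmuth, 2000; Rissanen and Roos, 2007). Takimoto and Warmuth (2000) proved that it is within a constant of the minimax regret in the Bernoulli model. Kotłowski and Grünwald (2011) obtained such bounds for exponential families under boundedness conditions, and Bartlett et al. (2013) identified the one-dimensional exponential families in which it is exactly optimal.

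Much less is known for $k\ge2$. Takimoto and Warmuth (2000) left the dependence on $k$ as an open problem. Watanabe and Roos (2015), who named the method the $k$-last-step minimax algorithm, proved that no horizon-independent strategy is asymptotically minimax in the multinomial model. This applies to every fixed $k$. They also computed the regret on the alternating binary sequence, as a lower bound on the maximum regret, and observed that it decreases with $k$. We know of no sharp analysis for $k\ge2$ in the multinomial or Markov model.

These results suggest that $k$ trades computation for regret. We ask whether this is so: *if one step of lookahead is already optimal up to a constant, is it safe to look further?* Deeper search is known to be harmful in some game trees with noisy evaluations (Nau, 1983), and one-step lookahead fails in some other online games (Luo and Schapire, 2014). Here, however, every truncated game is solved exactly, and both ends of the range of $k$ are good.

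Our main theorem (Theorem 5) gives a negative answer for Markov chains. Up to a controlled error, the maximum regret is
$$\ln\binom{\lfloor n/k\rfloor+\gamma_k}{\lfloor n/k\rfloor},$$
where, for $m\ge3$, the number $\gamma_k$ is of the order of the *exponential* of the $k$-step minimax regret of a chain with one state fewer. The cause is that the algorithm keeps reserving probability for excursions into unvisited states, where maximum likelihood would overfit. Consequently the regret can be polynomial in $n$ (Corollary 6). A second construction shows that $k=2$ already loses the optimal leading term (Theorem 7). We then determine the dependence on $k$ in the multinomial model, where the trend observed by Watanabe and Roos is confirmed (Theorem 8). Section 5 shows that the failure persists if the algorithm replans after every symbol, and gives a repair.

## 2. Preliminaries

Let $\mathcal X=\{1,\dots,m\}$ with $m\ge2$. Unless stated otherwise, constants, including those in $O(\cdot)$ and $\asymp$, depend only on $m$. We use $0^0=1$.

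Write $S(x)=\sup_\theta p(x|\theta)$ for the maximized likelihood of a sequence $x$. The regret of a strategy $g$ on $x^n$ is $\ln (S(x^n)/g(x^n))$. The minimax regret is $\ln C_n$, where $C_n=\sum_{x^n}S(x^n)$. Define
$$L_j(x)=\sum_{y\in\mathcal X^j}\frac{S(xy)}{S(x)}.$$
Then
$$1=L_0(x)\le L_1(x)\le\cdots,\qquad L_{i+j}(x)=\sum_{y\in\mathcal X^i}\frac{S(xy)}{S(x)}L_j(xy).\tag{1}$$
In particular, $L_{j+1}(x)/L_j(x)$ is a weighted average of $L_1(xy)$ over $y\in\mathcal X^j$.

Given the past $x$, the *$k$-last-step minimax algorithm* assigns probability $S(xy)/(S(x)L_k(x))$ to the next block $y\in\mathcal X^k$. We apply this rule to consecutive blocks and marginalize an incomplete last block. The likelihoods telescope, so the regret on $x^n$ is
$$\sum_{i=0}^{\lceil n/k\rceil-1}\ln L_k(x^{ik})-\ln L_{k\lceil n/k\rceil-n}(x^n).\tag{2}$$
Let $R(n,k)$ be the maximum of (2) over $x^n$.

In the *multinomial model*, a sequence of length $t$ with counts $n_1,\dots,n_m$ has $S(x)=\prod_a n_a^{n_a}/t^t$. Szpankowski (1998) proved that
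$$\ln C_n=\frac{m-1}2\ln\frac n{2\pi}+\ln\frac{\Gamma(1/2)^m}{\Gamma(m/2)}+\frac{a_m}{\sqrt n}+O\Big(\frac1n\Big),\qquad a_m=\frac{\sqrt2\,m\,\Gamma(m/2)}{3\,\Gamma((m-1)/2)}.\tag{3}$$

The *Markov model* consists of all first-order chains on $\mathcal X$ with the known initial state $x_0=1$. It has $d=m(m-1)$ parameters. A *history* is a word $x=x_0x_1\cdots x_t$. If $n_{sa}$ counts its transitions $s\to a$ and $n_s=\sum_an_{sa}$, then
$$S(x)=\frac{\prod_{s,a}n_{sa}^{n_{sa}}}{\prod_sn_s^{n_s}}.$$
For every $m\ge2$,
$$C_n/n^{d/2}\ \text{ converges to a positive finite limit}\tag{4}$$
(Jacquet and Szpankowski, 2004; see also Takeuchi et al., 2013). If $x$ ends in $u$, then $S(xy)\le S(x)S(uy)$. By symmetry among the states, $L_k(x)\le C_k$.

Both models are governed by the functions
$$\rho(z)=\frac{(z+1)^{z+1}}{z^z},\qquad \delta(z)=\rho(z)-ez,\qquad \kappa(z_1,\dots,z_m)=\sum_a\rho(z_a)-\rho\Big(\sum_az_a\Big).$$
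The following elementary lemma is proved in Appendix A.

**Lemma 1** *On $[0,\infty)$, the function $\rho$ is concave, and $\delta$ increases strictly from $\delta(0)=1$ to $e/2$, with $e/2-\delta(z)=O(1/(z+1))$. Moreover,*
$$m-1\le\kappa\le (m-1)e/2,$$
*and $\kappa\ge m\delta(K)-e/2$ if all its arguments are at least $K$.*

## 3. Harmful Lookahead in the Markov Model

Let $x$ be a nonempty word with last symbol $u$, and let $v_s$ count all occurrences of $s$ in $x$. Thus $v_s=n_s$ for $s\ne u$, and $v_u=n_u+1$. Our analysis is based on
$$W(x)=\frac{\prod_{s,a}n_{sa}^{n_{sa}}}{\prod_sv_s^{v_s}}=\frac{S(x)}{\rho(n_u)},$$
which, unlike $S$, is invariant under reversal of $x$. Directly from the definitions,
$$S(xa)=\rho(n_{ua})W(x),\qquad W(xa)=\frac{\rho(n_{ua})}{\rho(v_a)}W(x)\le W(x).\tag{5}$$

Write $\kappa(x)=\kappa(n_{u1},\dots,n_{um})$. Then $\sum_aS(xa)=S(x)+\kappa(x)W(x)$. For a finite full $m$-ary tree of continuations, with internal nodes $T$ and leaves $\partial T$, summing this identity gives
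$$\sum_{y\in\partial T}S(xy)=S(x)+\sum_{y\in T}\kappa(xy)W(xy).\tag{6}$$
In particular,
$$S(x)\big(L_k(x)-1\big)=\sum_{|y|<k}\kappa(xy)W(xy).\tag{7}$$

The weight of excursions away from state 1 is measured by
$$b_0=m-1,\qquad b_\ell=\sum_{y\in\{2,\dots,m\}^\ell}\kappa(y)W(y)\quad(\ell\ge1),$$
$$B_k=\sum_{\ell<k}b_\ell,\qquad \gamma_k=\frac1{ek}\sum_{\ell<k}(k-\ell)b_\ell=\frac1{ek}\sum_{j=1}^kB_j.$$
Note that $1/e\le\gamma_k\le B_k/e$. We also put
$$\nu=\frac{(m-1)(m-2)}2,\qquad \eta_k=\begin{cases}1,&m=2,\\ k^{\nu-1/2}\ln(2k),&m\ge3.\end{cases}$$

We use three lemmas, proved in Appendices B–D. The first bounds the weight of excursions once two different states have been seen.

**Lemma 2** *If $x$ is a nonconstant history ending in $s$, then*
$$\sum_{|y|<k,\ y\text{ avoids }s}W(xy)=O(\eta_k)\,W(x).$$

The second bounds the cost of a block by a minimum cut in the graph of past transitions. For $A\subseteq\mathcal X$ and a history $x$ ending in $u$, define
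$$\operatorname{cap}_x(A)=\sum_{s\in A,\ a\notin A}n_{sa}+\frac1k\sum_{s\in A}n_s,\qquad D(x)=\min_{A\ni u}\operatorname{cap}_x(A).$$

**Lemma 3** *There is a constant $c\ge1$ such that every nonconstant history with $D(x)>0$ satisfies*
$$1-\frac1{L_k(x)}\le\frac{c\,\eta_k}{D(x)}.$$

Time reversal and minimum cuts play related roles for random walks in Dirichlet environments (Tournier, 2009; Sabot, 2011), although we use no results from that theory. The third lemma shows, in particular, that $\eta_k=o(\gamma_k)$.

**Lemma 4** *For $m=2$, we have $\gamma_k=e^{-2}\ln k+O(1)$. For $m\ge3$, let $C'_k$ be the NML normalizer of the Markov model with $m-1$ states. Then, as $k\to\infty$,*
$$\gamma_k\sim\frac{m-1}{e(\nu+1)}\Big(1+\frac2{(m-2)e}\Big)C'_k\asymp k^\nu .$$

We can now state the main result.

**Theorem 5** *In the Markov model, let $1\le k\le n$, $N=\lfloor n/k\rfloor$, and*
$$M=\ln\binom{N+\gamma_k}{N}=\sum_{i=1}^N\ln\Big(1+\frac{\gamma_k}i\Big).$$
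*The regret on the constant sequence $11\cdots1$ is at least $M$, and*
$$M\le R(n,k)\le M+O\big(\min\{N,\eta_k\}\ln(2n)\big).\tag{8}$$
*For $m\ge3$, we also have $R(n,k)\asymp M$, uniformly in $n$ and $k$.*

**Proof** For integers $i\ge0$, let
$$\beta_i=\begin{cases}\ln C_k,&i<2c\eta_k,\\ 2c\eta_k/i,&i\ge2c\eta_k.\end{cases}$$
Lemma 3, the bound $L_k\le C_k$, and the inequality $-\ln(1-z)\le2z$ on $[0,1/2]$ give
$$\ln L_k(x)\le\beta_i\quad\text{if $x$ is nonconstant and }D(x)\ge i.\tag{9}$$

*Constant histories.* Let $x$ be the constant history with $t$ transitions, so that $S(x)=1$. Let $T$ consist of the words $1^jy$ with $y\in\{2,\dots,m\}^\ell$ and $j+\ell<k$. For $\ell=0$, we have $W(x1^j)=1/\rho(t+j)$ and $\kappa(x1^j)=m-1$. For $\ell\ge1$, we have $W(x1^jy)=W(y)/\rho(t+j)$ and $\kappa(x1^jy)=\kappa(y)$. Hence (6) gives
$$\sum_{y\in\partial T}S(xy)=1+\sum_{j+\ell<k}\frac{b_\ell}{\rho(t+j)}.$$
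Here $et\le\rho(t+j)\le e(t+k)$ and $\sum_{j+\ell<k}b_\ell=ek\gamma_k$. Furthermore,
$$L_k(x)=\sum_{y\in\partial T}S(xy)L_{k-|y|}(xy).$$
A leaf $y$ of length less than $k$ ends with a return to state 1. For such a leaf, $xy$ is nonconstant and $D(xy)\ge t/k$. By (1) and (9),
$$\ln\Big(1+\frac{k\gamma_k}{t+k}\Big)\le\ln L_k(x)\le\ln\Big(1+\frac{k\gamma_k}t\Big)+\beta_{\lfloor t/k\rfloor},\tag{10}$$
where the upper bound is for $t>0$. For $t=0$, we have $\ln L_k(x)=\beta_0$.

On the constant sequence the regret equals the cumulative loss, so an incomplete block contributes a nonnegative amount. Summing the lower bound in (10) over $t=0,k,\dots,(N-1)k$ shows that the regret is at least $M$. On any sequence, the upper bound shows that the blocks with constant histories contribute at most $M+\sum_{i=0}^N\beta_i$ to the sum in (2).

*Nonconstant histories.* Assign each remaining block to a set $A$ that attains $D(x)$ for its history $x$. A block starting from a state in $A$ either leaves $A$ or makes $k$ transitions from states in $A$. In both cases it increases $\operatorname{cap}(A)$ by at least one. Capacities never decrease, so the $(i+1)$st block assigned to $A$ has $D(x)\ge i$. There are $2^m-1$ possible sets. Therefore (2) and (9) yield
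$$R(n,k)\le M+2^m\sum_{i=0}^N\beta_i.$$
Since $\ln C_k=O(\ln(2k))$, the last sum is $O(\min\{N,\eta_k\}\ln(2n))$. This proves (8).

Finally, let $m\ge3$. We claim that $\beta_i=O\big(\ln(1+\gamma_k/(i+1))\big)$. If $i<2c\eta_k$, then by Lemma 4, $\gamma_k/(i+1)$ is at least a constant times $\sqrt k/\ln(2k)$, and the claim follows. Otherwise $\beta_i\le1$ and $\beta_i=O(\gamma_k/(i+1))$, and it follows again. Summing gives $\sum_{i\le N}\beta_i=O(M)$. ■

For fixed $k$, the theorem places all limit points of $R(n,k)/\ln n$ between $\gamma_k$ and $\gamma_k+O(\eta_k)$. Thus the coefficient of $\ln n$ is asymptotic to $\gamma_k$ and diverges with the lookahead. When $k$ varies with $n$, we obtain the following picture.

**Corollary 6** *For $m=2$, uniformly in $1\le k\le n$ as $n\to\infty$,*
$$R(n,k)=\frac{\ln k\,\ln(n/k)}{e^2}+O(\ln n\ln\ln n),\qquad \max_{k\le n}R(n,k)\sim\frac{(\ln n)^2}{4e^2}.$$
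*For $m\ge3$, uniformly in $1\le k\le n$,*
$$R(n,k)\asymp\min\Big\{\frac nk,\,k^\nu\Big\}\Big(1+\Big|\ln\frac n{k^{\nu+1}}\Big|\Big),\qquad \max_{k\le n}R(n,k)\asymp n^{\nu/(\nu+1)}.$$

**Proof** Write $\gamma=\gamma_k$. Monotonicity of the terms of $M$, the inequality $\ln(1+\gamma/i)\ge\gamma/(i+\gamma)$, and comparison with integrals give
$$\max\Big\{N\ln\Big(1+\frac\gamma N\Big),\ \gamma\ln\Big(1+\frac N{1+\gamma}\Big)\Big\}\le M\le N\ln\Big(1+\frac\gamma N\Big)+\gamma\ln\Big(1+\frac N\gamma\Big).$$
Since $\gamma\ge1/e$, these bounds imply both
$$M=\gamma\ln N+O(\gamma\ln(2+\gamma))\quad\text{and}\quad M\asymp\min\{N,\gamma\}\big(1+|\ln(N/\gamma)|\big).$$
Theorem 5 and Lemma 4 now give the two formulas for $R(n,k)$.

For $m=2$, the main term is largest at $k=\sqrt n$. For $m\ge3$, put $k=zn^{1/(\nu+1)}$. The formula becomes
$$n^{\nu/(\nu+1)}\min\{z^{-1},z^\nu\}\big(1+(\nu+1)|\ln z|\big).$$
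The function of $z$ is bounded on $(0,\infty)$ and is of constant order when $z\asymp1$. ■

For small $k$, the constant sequence need not be the worst one. The next theorem uses sequences on which the algorithm pays several times for the same parameters: whenever it anticipates visits to a state, and again when the visits occur.

**Theorem 7** *In the Markov model, every fixed $k\ge2$ satisfies*
$$\liminf_{n\to\infty}\frac{R(n,k)}{\ln n}\ge\frac d2\Big(1+\frac{(k-1)(m-1)}{2k}\Big).\tag{11}$$
*If $m\ge3$, then $R(n,k)\ge\ln C_n+\ln n-O(1)$ uniformly over $2\le k\le n/2$.*

**Proof** Fix $\varepsilon\in(0,1)$. In the proof of (11), constants may depend on $k$ and $\varepsilon$. Begin with a fixed prefix containing every transition so often that, by Lemma 1, all its extensions have $\kappa\ge(1-\varepsilon)(m-1)e/2$.

Continue with phases $u=1,\dots,m$. In phase $u$, move to $u$, make $K_u$ round trips $u\to a\to u$ for each $a>u$, and then stay at $u$ for $n/m-O(1)$ steps. Choose $K_u$ so large that $\rho(n_{ua})/\rho(v_a)\ge1-\varepsilon$ for all $a>u$ after the round trips. These states have not yet had their long runs, so the numbers $K_u$ can be chosen successively and independently of $n$.

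During the long run at $u$, the count $t=n_u$ grows from $O(1)$ to $n/m+O(1)$, and $n_{uu}=t-O(1)$. For a history $x$ in this run, $j<k$, and $a>u$, (5) gives
$$\frac{W(xu^j)}{S(x)}=\frac{1+O(1/t)}{et},\qquad W(xu^ja)\ge(1-\varepsilon)W(xu^j).\tag{12}$$
Keeping only continuations of these two forms in (7), we get
$$\ln L_k(x)\ge(1-\varepsilon)^2\,\frac{m-1}{2t}\,\big(k+(k-1)(m-u)\big)-O(t^{-2}).$$
The sum of $1/t$ over the block boundaries in one run is $k^{-1}\ln n+O(1)$. The other terms of the sum in (2) are nonnegative, and the final correction is at least $-\ln C_k$. Summing over $u$ and letting $\varepsilon\to0$ proves (11).

Now let $m\ge3$ and $h=d/2+1$. Choose $k_0$ such that $\gamma_k\ge h$ for $k\ge k_0$. The right side of (11) exceeds $h$, which covers the finitely many $k$ with $2\le k<k_0$. For $k_0\le k\le n/2$, by (10), the constant sequence has regret at least
$$\ln C_k+\ln\Big(1+\frac{\gamma_k}2\Big)+\sum_{i=3}^N\ln\Big(1+\frac hi\Big)\ge h\ln k+h\ln N-O(1).$$
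This is $h\ln n-O(1)$, and (4) completes the proof. ■

## 4. Helpful Lookahead in the Multinomial Model

In the multinomial model, a single sequence maximizes the cost of every block simultaneously. This rules out the behavior found above.

**Theorem 8** *Consider the multinomial model with $1\le k\le n$.*

*(a) If $k$ divides $n$, then $R(n,k)$ is attained by the cyclic sequence $1,2,\dots,m,1,2,\dots$. If $k$ divides $k'$ and $k'$ divides $n$, then $R(n,k')\le R(n,k)$.*

*(b) With $a_m$ as in (3),*
$$R(n,k)-\ln C_n=a_m\Big(\frac1{\sqrt k}-\frac1{\sqrt n}\Big)+O\Big(\frac1k+\frac kn\Big).\tag{13}$$
*The term $k/n$ can be omitted if $k$ divides $n$. For fixed $k$, the left side converges as $n\to\infty$, and its limit is $a_m/\sqrt k+O(1/k)$.*

**Proof** (a) Regard $L_j$ as a symmetric function of the count vector $\mathbf n$, and let $\mathbf e_a$ denote the unit vectors. Then
$$L_j(\mathbf n)=\sum_a\frac{\rho(n_a)}{\rho(n_1+\dots+n_m)}L_{j-1}(\mathbf n+\mathbf e_a).\tag{14}$$
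We show by induction on $j$ that $n_1\le n_2$ implies $L_j(\mathbf n+\mathbf e_1)\ge L_j(\mathbf n+\mathbf e_2)$. This is clear if $j=0$ or $n_1=n_2$. Otherwise, expand both sides by (14). The terms with $a>2$ are ordered by the induction hypothesis, which also gives
$$L_{j-1}(\mathbf n+2\mathbf e_1)\ge G\ge L_{j-1}(\mathbf n+2\mathbf e_2),\qquad G=L_{j-1}(\mathbf n+\mathbf e_1+\mathbf e_2).$$
Apart from the common denominator, the terms with $a=1,2$ therefore contribute at least
$$G\,\big(\rho(n_1+1)-\rho(n_1)-\rho(n_2+1)+\rho(n_2)\big)$$
to the difference. This is nonnegative because $\rho$ is concave.

Thus, among sequences of length $t$, the maximum $L_j^*(t)$ of $L_j$ is attained when the counts differ by at most one. Every prefix of the cyclic sequence has this property. For $k$ dividing $n$, (2) gives
$$R(n,k)=\sum_{i=0}^{n/k-1}\ln L_k^*(ik).\tag{15}$$
By (1), $L^*_{i+j}(t)\le L_i^*(t)L_j^*(t+i)$, which proves the second assertion.

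(b) Every sequence $x$ of length $t'\ge1$ has $L_1(x)=1+\kappa/\rho(t')$, with $\kappa$ evaluated at its counts. By Lemma 1,
$$0\le\ln L_1(x)\le\frac{m-1}{2t'}.\tag{16}$$
If $x$ begins with the first $t\ge1$ symbols of the cyclic sequence, all its counts are at least $\lfloor t/m\rfloor$. The same lemma then gives
$$\ln L_1(x)=\frac{m-1}{2t'}+O\Big(\frac1{tt'}\Big).\tag{17}$$
Using the averaging property stated after (1), we obtain for $i\ge1$
$$\ln L_k^*(ik)=\frac{m-1}2\ln\frac{i+1}i+O\Big(\frac1{i^2k}\Big).$$
The errors are summable and $L_k^*(0)=C_k$. Hence, when $k$ divides $n$,
$$R(n,k)=\ln C_k+\frac{m-1}2\ln\frac nk+O\Big(\frac1k\Big),$$
and for fixed $k$ the remainder converges as $n\to\infty$. For general $n$, (2), (15) and (16) give $R(n,k)=R(k\lceil n/k\rceil,k)+O(k/n)$. Substituting (3) finishes the proof. ■

For $m=2$, part (a) shows that the alternating sequence used by Watanabe and Roos (2015) gives the exact maximum regret at multiples of $k$. Their impossibility theorem implies that the limit in part (b) is positive for every $k$. On the other hand, (13) shows that any lookahead $k(n)\to\infty$ with $k(n)=o(n)$ is asymptotically minimax, however slowly it grows.

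## 5. An Example and Two Variants

We first illustrate the size of the effect, and then examine two other ways of using the lookahead.

### 5.1 A Finite-Sample Example

A word $y$ with distinct symbols has $W(y)=1$ and $\kappa(y)=m-1$. Keeping only such words in $b_{k-1}$ gives
$$\gamma_k\ge\frac{m-1}{ek}\cdot\frac{(m-1)!}{(m-k)!}\qquad(k\le m).$$
For a Markov chain on $m=26$ letters and $k=6$, this yields $\gamma_6>9\cdot10^6$, whereas $d/2=325$. At $n=6\cdot10^6$, the regret on the constant sequence is therefore at least $10^6\ln10>2.3\cdot10^6$ nats. With $k=1$, applying (16) to each state bounds the regret on *every* sequence by
$$m\Big(\ln m+\frac{m-1}2(1+\ln n)\Big)<5500\text{ nats}.$$

### 5.2 Replanning after Every Symbol

The *sliding* algorithm recomputes the distribution of the next $k$ symbols at every step and uses only its first marginal,
$$g(a|x)=\frac{S(xa)L_{k-1}(xa)}{S(x)L_k(x)}.$$
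Let $\tilde R(n,k)$ be its maximum regret. The contrast between the two models remains.

**Proposition 9** *In the multinomial model, $\tilde R(n,k)$ satisfies (13) with error $O(\ln(2k)/k+k/n)$. In the Markov model, every fixed $k\ge2$ satisfies*
$$\liminf_{n\to\infty}\frac{\tilde R(n,k)}{\ln n}\ge\frac d2\cdot\frac{m+1}2.$$
*Moreover, there is a constant $c'$ such that, in the Markov model, for all $1\le k\le n$,*
$$\tilde R(n,k)\ge\frac{\gamma_k}2\ln\frac n{c'k\gamma_k}.\tag{18}$$

The proof is in Appendix E. For $m\ge3$, taking $k$ to be a small constant multiple of $n^{1/(\nu+1)}$ in (18) again gives regret of order at least $n^{\nu/(\nu+1)}$.

### 5.3 Looking Ahead within Each State

A repair is to run one copy of the multinomial $k$-last-step algorithm for each state $s$, on the symbols that follow $s$. This is the factorization used in factorized NML (Silander et al., 2010).

The Markov regret is then the sum of $m$ multinomial regrets. By (2) and (15), each is at most the multinomial value of $R(k\lceil n/k\rceil,k)$. By Theorem 8, their sum is at most $\frac d2\ln n+O(1)$, uniformly in $k\le n$.

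For $k=1$, this strategy coincides with the Markov last-step algorithm. Hence $R(n,1)=\ln C_n+O(1)$ in the Markov model, while $R(n,n)=\ln C_n$ by definition.

## 6. Conclusions

We determined how lookahead affects the last-step minimax algorithm in two basic models. In the multinomial model, the excess regret decays like $k^{-1/2}$. In the Markov model, the regret is within a constant of optimal at $k=1$, rises to a power of $n$ when there are at least three states, and returns to the optimum at $k=n$. Thus the good behavior of NML and of sequential NML gives no guarantee for the strategies between them.

Some questions remain. For small fixed $k\ge2$, we have only bounds on the coefficient of $\ln n$ in the Markov model. For the sliding algorithm in that model, we have proved only lower bounds. It would also be useful to find the corresponding exponents for context tree models, where unvisited contexts are common in practice.

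## Appendix A. Proof of Lemma 1

**Proof** For $z>0$,
$$\frac{\rho''(z)}{\rho(z)}=\ln^2\Big(1+\frac1z\Big)-\frac1{z(z+1)}=\Big(\int_z^{z+1}\frac{ds}s\Big)^2-\int_z^{z+1}\frac{ds}{s^2}<0.$$
Also, $\rho(z)=(z+1)(1+1/z)^z=e(z+1/2)+O(1/z)$ as $z\to\infty$. Thus $\delta$ is strictly concave with the finite limit $e/2$, and so it is strictly increasing.

We have $\kappa=\sum_a\delta(z_a)-\delta(\sum_az_a)$. The concave function $\delta-1$ vanishes at zero and is therefore subadditive, which gives $\kappa\ge m-1$. The upper bound follows from $\delta(z_1)\le\delta(\sum_az_a)$ and $\delta\le e/2$. The last claim follows from monotonicity of $\delta$ and $\delta\le e/2$. ■

## Appendix B. Proof of Lemma 2

**Proof** Let $U=\mathcal X\setminus\{s\}$ and $r=m-1$, so that $\nu=r(r-1)/2$. For $a\in U$, put
$$E_a=v_a-\sum_{b\in U}n_{ba},\qquad U'=\{a\in U:E_a\ge1\}.$$
Then $n_{sa}\le E_a\le v_a$. Since $x$ is nonconstant, it contains a symbol of $U$. The first such symbol belongs to $U'$, so $U'\neq\emptyset$.

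Adding a transition $b\to a$ increases $n_{ba}$ and $v_a$ by one and multiplies $W$ by $\rho(n_{ba})/\rho(v_a)$. As $W$ depends only on the counts, we may add the transitions of a continuation in reverse order.

Accordingly, define a random walk on $U$, starting from the counts of $x$. Choose $z_1$ uniformly. Given $z_i=a$, choose $z_{i+1}=b\in U$ with probability proportional to $\rho(n_{ba})$, and then increase $n_{ba}$ and $v_a$. These updates change neither $E_a$ nor $n_{sa}$. With $a=z_i$ and the counts before the $i$th update, set
$$\omega_i=\frac{\sum_{b\in U}\rho(n_{ba})}{\rho(v_a)},\qquad\sigma_i=\frac{\rho(n_{sa})}{\rho(v_a)},\qquad\tau_i=\frac e{\rho(v_a)}.$$
For $y=z_\ell\cdots z_1$, we then have
$$\frac{W(xy)}{W(x)}=r\,\Pr(z_1,\dots,z_\ell)\;\sigma_\ell\prod_{i<\ell}\omega_i.\tag{19}$$
The empty word contributes $W(x)$ to the sum in the lemma. It therefore suffices to prove, along every path, that
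$$\sum_{1\le \ell<k}\sigma_\ell\prod_{i<\ell}\omega_i=O(\eta_k).$$

Since $n_{ba}\le v_a$, Lemma 1 gives
$$\omega_i-1=\frac{\sum_{b\in U}\delta(n_{ba})-\delta(v_a)-eE_a}{\rho(v_a)}\le\Big(\frac{r-1}2-E_a\Big)\tau_i,\qquad\sigma_i\le\Big(E_a+\frac12\Big)\tau_i.\tag{20}$$
Each visit to $a$ increases $v_a$, so
$$\sum_{i<k:\ z_i=a}\tau_i\le\sum_{j=0}^{k-1}\frac e{\rho(j)}\le\ln k+4.\tag{21}$$

Let $q_i=(E_{z_i}-1/2)\tau_i$ if $z_i\in U'$, and $q_i=0$ otherwise. Put $Q_\ell=\sum_{i<\ell}q_i$. We have $0\le q_i\le1$, and hence
$$\sum_\ell q_\ell e^{-Q_\ell}\le2\sum_\ell(1-e^{-q_\ell})e^{-Q_\ell}\le2.\tag{22}$$
By (20), $\sigma_i\le3q_i$ if $z_i\in U'$, and $\sigma_i\le\tau_i/2$ otherwise. Also,
$$\ln\omega_i\le\frac{r-1-\mathbf 1\{z_i\in U'\}}2\,\tau_i-q_i.$$

If $r=1$, then $U'=U$ and $\prod_{i<\ell}\omega_i\le e^{-Q_\ell}$. By (22), the required sum is at most 6.

If $r\ge2$, the coefficient of $\tau_i$ is nonnegative, and its sum over the states of $U$ is $\nu-|U'|/2\le\nu-1/2$. Thus (21) gives
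$$\prod_{i<\ell}\omega_i=O(k^{\nu-1/2})\,e^{-Q_\ell}.$$
By (21) and (22), $\sum_{\ell<k}\sigma_\ell e^{-Q_\ell}\le6+r(\ln k+4)/2$. Together these bounds give $O(\eta_k)$. ■

## Appendix C. Proof of Lemma 3

**Proof** Let $x$ end in $u$, and write $D=D(x)$. We remove states one at a time, starting from $A_1=\mathcal X$. As long as $u\in A_i$, we have $\operatorname{cap}_x(A_i)\ge D$. This capacity is a sum of at most $m^2$ terms, so some $s_i\in A_i$ satisfies one of the following:

- (i) $n_{s_i}\ge kD/m^2$;
- (ii) $n_{s_ib}\ge D/m^2$ for some $b\notin A_i$.

Stop if $s_i=u$. Otherwise set $A_{i+1}=A_i\setminus\{s_i\}$.

Let $Y_i$ be the set of words $y$ over $A_i$, of length $0\le|y|<k$, such that $xy$ ends in $s_i$. We claim that
$$\sum_{y\in Y_i}W(xy)\le\frac{m^2}D\,S(x)L_k(x).\tag{23}$$
We use that counts only increase and that $\rho(z)\ge z$.

In case (i), $W(xy)\le m^2S(xy)/(kD)$. For each of the $k$ possible lengths, the sum of $S(xy)$ is at most $S(x)L_k(x)$ by (1). This gives (23).

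In case (ii), (5) gives $W(xy)\le m^2S(xyb)/D$. The words $yb$ have length at most $k$ and form a prefix-free set, since each ends at its first exit from $A_i$. Consequently,
$$\sum_{y\in Y_i}S(xyb)\le\sum_{y\in Y_i}S(xyb)L_{k-|yb|}(xyb)\le S(x)L_k(x),$$
and (23) follows again.

Now take any word $y$ with $|y|<k$, and let $i$ be the largest index for which the path $uy$ stays in $A_i$. This path visits $s_i$. Cutting it at the last such visit gives $y=y'y''$, where $y'\in Y_i$ and $y''$ avoids $s_i$. The history $xy'$ is nonconstant, so Lemma 2 applies to the sum over $y''$. With (7), Lemma 1 and (23), we obtain
$$S(x)\big(L_k(x)-1\big)\le O(\eta_k)\sum_i\sum_{y'\in Y_i}W(xy')\le O(\eta_k)\,\frac{S(x)L_k(x)}D.$$
Dividing by $S(x)L_k(x)$ proves the lemma. ■

## Appendix D. Proof of Lemma 4

**Proof** If $m=2$, then $b_\ell=1/\rho(\ell-1)$ for $\ell\ge1$. Hence $B_k=e^{-1}\ln k+O(1)$, and averaging gives the claim.

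Let $m\ge3$, $U=\{2,\dots,m\}$ and $r=m-1$. All sums over $y$ below range over words on $U$ with $1\le|y|<k$. Let $\kappa'$ be the function $\kappa$ for the $r$-symbol alphabet $U$. Since $\rho(0)=1$, we have $\kappa(y)=\kappa'(y)+1$. Applying (7) to the $r$-state model from each initial state gives
$$\sum_y\kappa'(y)W(y)=r(C'_{k-1}-1).\tag{24}$$
Therefore
$$B_k=rC'_{k-1}+Z_k,\qquad Z_k=\sum_yW(y).$$
As $\kappa'\ge1$, (4) and (24) imply $Z_k=O(k^\nu)$.

Fix $K$, and call $y$ *sparse* if some transition $b\to a$ with $a,b\in U$ occurs at most $K$ times in it. Formulas (19)–(21) also hold for the one-symbol history $x=1$, for which $W(xy)/W(x)=W(y)$ and all $E_a$ vanish. Along a sparse word, at every step with $z_i=a$, the bound (20) improves to
$$\omega_i-1\le\Big(\frac{r-1}2-\varepsilon\Big)\tau_i,\qquad\varepsilon=\frac12-\frac{\delta(K)}e\in\Big(0,\frac12\Big).$$
Indeed, among the $r\ge2$ terms $\delta(n_{\cdot a})$, one is at most $\delta(K)$, another is at most $\delta(v_a)$, and the rest are at most $e/2$. By (19) and (21), the sparse words thus have total weight $O(k^{\nu-\varepsilon}\ln(2k))=o(k^\nu)$.

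For all other words, Lemma 1 gives $0\le(r-1)e/2-\kappa'(y)\le re\varepsilon$. Letting first $k\to\infty$ and then $K\to\infty$ in (24), we conclude that
$$Z_k\sim\frac{2r}{(r-1)e}C'_k,\qquad B_k\sim r\Big(1+\frac2{(r-1)e}\Big)C'_k.$$
By (4), $k^{-1}\sum_{j\le k}C'_j\sim C'_k/(\nu+1)$, which completes the proof. ■

## Appendix E. Proof of Proposition 9

**Proof** The regret of the sliding algorithm on $x^n$ equals
$$\ln C_k+\sum_{t=1}^{n-1}\ln\frac{L_k(x^t)}{L_{k-1}(x^t)}-\ln L_{k-1}(x^n).\tag{25}$$
Each ratio is an average of $L_1(x^ty)$ over $|y|=k-1$, and so is at least one.

In the multinomial model, (16) bounds the $t$th summand by $(m-1)/(2(t+k-1))$. By (17), the cyclic sequence attains this bound up to $O(1/(t(t+k-1)))$. These errors sum to $O(\ln(2k)/k)$, and the last term of (25) is $O(k/n)$. Hence
$$\tilde R(n,k)=\ln C_k+\frac{m-1}2\ln\frac nk+O\Big(\frac{\ln(2k)}k+\frac kn\Big),$$
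and (3) gives the first assertion.

For the second assertion, use the sequence from the proof of Theorem 7, again allowing constants to depend on $k$ and $\varepsilon$. During the run at $u$, with $t=n_u$, (5) and (7) give $L_{k-1}(x)=1+O(1/t)$. The difference $L_k(x)-L_{k-1}(x)$ comes from the words of length $k-1$ in (7). Keeping $u^{k-1}$ and $u^{k-2}a$ for $a>u$, we obtain from (12)
$$\ln\frac{L_k(x)}{L_{k-1}(x)}\ge(1-\varepsilon)^2\,\frac{(m-1)(1+m-u)}{2t}-O(t^{-2}).$$
The last term of (25) is at least $-\ln C_k$. Summing over $t$ and $u$ and letting $\varepsilon\to0$ proves the assertion.

Finally, let $x$ be the constant history with $t$ transitions. For $a\ne1$, we have $S(xa)=1/\rho(t)$. Applying (7) to each $xa$ and keeping only continuations that avoid state 1 gives
$$1-g(1|x)=\frac{\sum_{a\ne1}S(xa)L_{k-1}(xa)}{L_k(x)}\ge\frac{B_k}{\rho(t)L_k(x)}\ge\frac{\gamma_k}{(t+1)L_k(x)}.$$
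Since $\eta_k=O(\gamma_k)$, (10) shows that $L_k(x)\le2$ once $t$ exceeds a sufficiently large constant times $k\gamma_k$. From then on, step $t$ of the constant sequence adds $-\ln g(1|x)\ge\gamma_k/(2(t+1))$ to the regret. The earlier steps add nonnegative amounts. Summation gives (18). ■

## References

P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. In *Proc. 26th Annual Conference on Learning Theory*, pages 639–661, 2013.

P. Jacquet and W. Szpankowski. Markov types and minimax redundancy for Markov sources. *IEEE Trans. Information Theory*, 50(7):1393–1402, 2004.

W. Kotłowski and P. D. Grünwald. Maximum likelihood vs. sequential normalized maximum likelihood in on-line density estimation. In *Proc. 24th Annual Conference on Learning Theory*, pages 457–476, 2011.

H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. In *Proc. 31st International Conference on Machine Learning*, pages 226–234, 2014.

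D. S. Nau. Pathology on game trees revisited, and an alternative to minimaxing. *Artificial Intelligence*, 21:221–244, 1983.

J. Rissanen and T. Roos. Conditional NML universal models. In *Proc. 2007 Information Theory and Applications Workshop*, pages 337–341, 2007.

C. Sabot. Random walks in random Dirichlet environment are transient in dimension $d\ge3$. *Probability Theory and Related Fields*, 151:297–317, 2011.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.

T. Silander, T. Roos, and P. Myllymäki. Learning locally minimax optimal Bayesian networks. *International Journal of Approximate Reasoning*, 51(5):544–557, 2010.

W. Szpankowski. On asymptotics of certain recurrences arising in universal coding. *Problems of Information Transmission*, 34(2):142–146, 1998.

J. Takeuchi, T. Kawabata, and A. R. Barron. Properties of Jeffreys mixture for Markov sources. *IEEE Trans. Information Theory*, 59(1):438–457, 2013.

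E. Takimoto and M. K. Warmuth. The last-step minimax algorithm. In *Algorithmic Learning Theory*, Lecture Notes in Computer Science, volume 1968, pages 279–290, 2000.

L. Tournier. Integrability of exit times and ballisticity for random walks in Dirichlet environment. *Electronic Journal of Probability*, 14:431–451, 2009.

K. Watanabe and T. Roos. Achievability of asymptotic minimax regret by horizon-dependent and horizon-independent strategies. *Journal of Machine Learning Research*, 16, 2015.
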